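\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Adaptive Control under White Sensor Noise: Critical Growth Exponents and an Exact Cubic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With exact measurements, continuous-time adaptive control is globally stable however fast a matched nonlinearity grows. This note shows that white sensor noise imposes a sharp growth limit. For fully actuated first-order plants whose drift grows with exponent $p<3$, one controller prevents finite escape and ultimately bounds every moment of the tracking error, for all parameters, noise intensities, and initial states. It uses integrals of the measurement over windows of all small lengths, and its input is unconstrained. For each $p\geq3$ there are plants for which no causal controller prevents finite escape. For $\dot x=\theta|x|^{2}x+u$ in $\R^{n}$, with known $\theta>0$ and known noise intensity $\sigma^{2}$, the threshold is $2(n+2)\theta\sigma^{2}=1$. Below it, escape can be prevented almost surely. Above it, every controller suffers escape with probability one from almost every initial state. Critical exponents are also determined for triangular output feedback systems of any order.
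\end{abstract}

\begin{IEEEkeywords}
Adaptive Control, Measurement Noise, Finite Escape Time, Fundamental Limitations
\end{IEEEkeywords}

\section{Introduction}

A central achievement of nonlinear adaptive control is global stability without growth restrictions \cite{KKK}. Concurrent learning adds parameter convergence under finite excitation \cite{CJ}, but it needs state derivatives, which are hard to obtain from a noisy sensor. Parikh, Kamalapurkar, and Dixon \cite{PKD} replaced the derivatives with integrals over a window of fixed length. They proved global stability for any locally Lipschitz regressor under exact measurements, and they tested robustness by simulating a quadratic plant with white Gaussian sensor noise. This leaves two questions. For which plants can a global guarantee survive such noise, and is one integration window enough?

Recent analyses of estimation with noisy data, e.g., \cite{GL,JSS}, bound the parameter error but do not decide which plants can be kept stable. Bounded state measurement errors impose no growth limit on strict feedback systems \cite{FK}. Growth limits are known to arise from other causes. In discrete time, Guo \cite{Guo} found the critical exponent $4$ for a scalar plant with an unknown coefficient and an exactly measured state; see \cite{Liu} for a recent extension. Mazenc, Praly, and Dayawansa \cite{MPD} showed that noise-free output feedback can fail because an unmeasured state escapes while the output stays bounded. Information theory bounds the signal-to-noise ratio needed to stabilize a linear plant \cite{BMF}, and the channel capacity needed for a nonlinear one \cite{Yuksel}. To our knowledge, the limit caused by white sensor noise has not been determined, even for a scalar plant with known parameters.

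In this note, that limit is found. For the plants of \cite{PKD} with growth exponent $p$, global stability for every parameter value can be guaranteed over the whole class if and only if $p<3$. For triangular systems in which only the first state is measured, the critical exponent of the $j$th state in the $i$th equation is $(2i+1)/(2j-1)$ (Theorems \ref{thm:pos} and \ref{thm:neg}). For the radial cubic plant with known parameters, the critical coefficient is found as well (Theorem \ref{thm:cubic}). Fixed windows and ordinary finite-dimensional filters already fail on a scalar plant with $p>2$ (Proposition \ref{prop:fixed}).

The exponent $3$ has a simple origin. A state of size $|x|$ escapes in a time of order $|x|^{1-p}$, whereas detecting it in white noise takes a time of order $\sigma^{2}/|x|^{2}$.

Several ideas in the proofs come from earlier work. The scaling argument follows homogeneous domination \cite{APA}, and the use of events is related to zooming \cite{BL} and regulation-triggered identification \cite{KK}. Theorem \ref{thm:neg} is a statistical counterpart of the obstruction in \cite{MPD}. Theorem \ref{thm:cubic} compares volume growth with information, as in \cite{Yuksel}, and its controller is suggested by Duncan's identity between information and filtering error \cite{Duncan}.

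\section{Control Objective}\label{sec:obj}

Consider the system
\begin{equation}
\dot x_{i}=x_{i+1}+f_{i}(x,t),\quad i=1,\dots,r,\qquad x_{r+1}\triangleq u,\label{eq:plant}
\end{equation}
where $x_{i},u\in\R^{n}$ and $x=(x_{1},\dots,x_{r})$. Each $f_{i}=Y_{i}(x,t)\theta$ is continuous, and locally Lipschitz in $x$ uniformly in $t$. The case $r=1$ is the plant of \cite{PKD}. The sensor reports $x_{1}$ plus white noise. Equivalently, the available record is
\begin{equation}
y(t)=\int_{0}^{t}x_{1}(s)\,ds+\sigma W(t),\label{eq:sensor}
\end{equation}
where $\sigma>0$ and $W$ is a standard Brownian motion in $\R^{n}$.

A \emph{controller} is any causal (progressively measurable) map from $y$ to $u$ for which $\int_{0}^{t}|u|$ is continuous in $t$ with values in $[0,\infty]$. Its gain, memory, and computation are unrestricted. Let $\zeta_{k}$ be the first time at which $|x(t)|+\int_{0}^{t}|u|\geq k$, and let $\zeta\triangleq\lim_{k}\zeta_{k}$. The event $\zeta<\infty$ is called \emph{finite escape}.

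The desired trajectory $x_{d}$ and its first $r$ derivatives are known, continuous, and bounded. The tracking errors are $e_{i}\triangleq x_{i}-x_{d}^{(i-1)}$. The objective is to exclude finite escape and to bound the moments of $e$, without any bound on $\theta$, $\sigma$, or $x(0)$.

The proposed controller has three constants, $\beta\in(0,\frac12)$, $\Lambda\geq1$, and $\eps\in(0,1]$. Define
\[
\bar y(t)\triangleq\frac{1}{\eps}\Big(y(t)-\int_{0}^{t}x_{d}\Big),\quad
[\bar y]_{\beta,I}\triangleq\sup_{\substack{s,t\in I\\ s\neq t}}\frac{|\bar y(t)-\bar y(s)|}{|t-s|^{\beta}}.
\]
This seminorm tests the integral of the measured error over every window in $I$ at once. The input is
\begin{equation}
u\triangleq x_{d}^{(r)}+\eps v,\label{eq:ctrl}
\end{equation}
where $v$ is generated in consecutive cycles, the first starting at time $0$. A cycle that starts at $t_{k}$ has two phases.

\emph{Observation.} Set $v=0$ until $[\bar y]_{\beta,[t_{k},t]}=1$ or $t=t_{k}+\eps$. Let $\ell_{k}$ be the duration of this phase. Let $P$ be the polynomial of degree at most $r$ with
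\[
P(s)=\ell_{k}^{-\beta}\big(\bar y(t_{k}+\ell_{k}s)-\bar y(t_{k})\big),\quad s=0,\tfrac1r,\dots,1.
\]

\emph{Correction.} Let $\Pi$ be the polynomial of degree at most $2r-1$ with $\Pi^{(i-1)}(0)=P^{(i)}(1)$ and $\Pi^{(i-1)}(1)=0$ for $i=1,\dots,r$. Apply
\begin{equation}
v(t_{k}+\ell_{k}+\ell_{k}s)=\ell_{k}^{\beta-r-1}\,\Pi^{(r)}(s),\quad0<s\leq1.\label{eq:corr}
\end{equation}
End the phase early if the $\beta$-seminorm of $\bar y$ over its elapsed part reaches $\Lambda$.

For $r=1$, (\ref{eq:corr}) is the constant input $-\ell_{k}^{-2}(\bar y(t_{k}+\ell_{k})-\bar y(t_{k}))$, which cancels the mean error measured over the last window.

\section{Stability Analysis}

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|_{q}\triangleq(\E|\cdot|^{q})^{1/q}$.

\subsection{Subcritical Growth}

\begin{assumption}\label{as:growth}
There are known exponents $p_{ij}$ and an unknown constant $M$ such that, for all $i$, $x$, and $t$,
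\[
|f_{i}(x,t)|\leq M\Big(1+\sum_{j\leq i}|x_{j}|^{p_{ij}}\Big),\qquad1\leq p_{ij}<\frac{2i+1}{2j-1}.
\]
\end{assumption}

\begin{thm}\label{thm:pos}
Under Assumption \ref{as:growth}, there are $\beta$ and $\Lambda$, depending only on $n$, $r$, and the $p_{ij}$, with the following property. For every $\eps\in(0,1]$, $M$, $\sigma$, and $x(0)$, the controller (\ref{eq:ctrl}) gives $\zeta=\infty$ almost surely. For every $q\in[1,\infty)$, $\sup_{t\geq8}\|e(t)\|_{q}$ has a finite bound independent of $x(0)$. If in addition $\sigma\leq\eps$, then
\begin{equation}
\sup_{t\geq8}\|e_{1}(t)\|_{q}\leq C\eps^{\beta},\label{eq:track}
\end{equation}
where $C$ does not depend on $x(0)$, $\eps$, or $\sigma$.
\end{thm}

The proof treats one noise path at a time. Choose $\beta<\alpha<\frac12$ with $\beta$ so close to $\frac12$ that all the numbers $i+1-\beta-(j-\beta)p_{ij}$ are positive. Let $\delta>0$ be the least of these numbers and $\alpha-\beta$. The normalized error $\eta\triangleq e/\eps$ satisfies $\dot\eta_{i}=\eta_{i+1}+g_{i}$, with $\eta_{r+1}\triangleq v$ and
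\[
|g_{i}|\leq M'\Big(\eps^{-1}+\sum_{j\leq i}|\eta_{j}|^{p_{ij}}\Big),
\]
where $M'$ depends on $M$ and $x_{d}$ but not on $\eps$. Moreover, $\bar y=\int\eta_{1}+w$, where $w\triangleq\sigma W/\eps$ is almost surely locally $\alpha$-H\"older. Since $\alpha>\beta$, the seminorms monitored by the controller start from zero and grow continuously while the solution exists. Hence, each phase has positive length.

To view the system \emph{at scale} $h\leq\eps$ from a time $t_{*}$, define
\[
X_{i}(s)\triangleq h^{i-\beta}\eta_{i}(t_{*}+hs),\quad i=1,\dots,r+1.
\]
Here $X=(X_{1},\dots,X_{r})$ is the scaled state and $X_{r+1}$ is the scaled input. Using $h^{i+1-\beta}/\eps\leq h^{\delta}$,
\begin{equation}
X_{i}'=X_{i+1}+G_{i},\quad|G_{i}|\leq M'h^{\delta}\Big(1+\sum_{j\leq i}|X_{j}|^{p_{ij}}\Big).\label{eq:scaled}
\end{equation}
The scaled record $h^{-\beta}(\bar y(t_{*}+hs)-\bar y(t_{*}))$ has the same $\beta$-seminorm as $\bar y$. It equals $\int_{0}^{s}X_{1}$ plus a scaled noise with $\alpha$-seminorm at most $Hh^{\delta}$. Here $H$ is the $\alpha$-seminorm of $w$ on an interval that contains all the times being considered. Define
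\begin{align*}
\rho(\eta)&\triangleq\max_{i\leq r}|\eta_{i}|^{1/(i-\beta)},\\
K&\triangleq\max\big\{\eps^{-1},\,C_{0}(1+M'+H)^{1/\delta}\big\},
\end{align*}
so that $\rho(X)=h\rho(\eta)$. Integrating (\ref{eq:scaled}) up to the first exit from a large ball gives the following fact.

\emph{Fact 1.} Fix $R,\omega>0$. If $C_{0}$ is large enough, then at every scale $h\leq1/K$ the scaled noise has $\alpha$-seminorm at most $\omega$, and $|G|\leq\omega$ wherever $\rho(X)\leq R$. Moreover, a solution with $\rho(X(0))\leq R$ and $|X_{r+1}|\leq R$ exists for four units of scaled time and stays within $\omega$ of the solution with $G=0$.

Fact 1 is used for finitely many pairs $(R,\omega)$, none of which depends on $C_{0}$, so $C_{0}$ is fixed last. Up to and including (\ref{eq:path}), all constants depend only on $n$, $r$, and the exponents.

\begin{lem}\label{lem:quiet}
For each $B\geq1$ there is $R_{B}$ such that the following holds when $C_{0}$ is large enough. Suppose that the solution exists on a closed interval $I$ of length $\ell>0$, that $[\bar y]_{\beta,I}\leq B$, and that $|v|\leq K_{1}^{r+1-\beta}$ on $I$ for some $K_{1}\geq K$. Then
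\[
\max_{I}\rho(\eta)\leq R_{B}\max\{1/\ell,K_{1}\}.
\]
\end{lem}

\begin{IEEEproof}
Suppose not, and put $h=R_{B}/\max_{I}\rho(\eta)$. Then $h<\ell$ and $h<1/K_{1}$. View at scale $h$ a subinterval of $I$ of length $h$ that contains a maximizer. On it, $\max\rho(X)=R_{B}$ and $|X_{r+1}|\leq1$. By Fact 1, $|G|\leq1$ and $|\int_{0}^{s}X_{1}|\leq B+1$ for $s\in[0,1]$.

The function $\int_{0}^{s}X_{1}$ differs from the polynomial $\sum_{i\leq r}X_{i}(0)s^{i}/i!$ by at most $C$. All norms on polynomials of degree at most $r$ are equivalent, so $|X(0)|\leq CB$. Hence, $|X|\leq CB$ on $[0,1]$, with $C$ independent of $R_{B}$. On the other hand, $\max|X|\geq R_{B}^{1-\beta}$ for $R_{B}\geq1$. This is a contradiction when $R_{B}$ is large.
\end{IEEEproof}

Call a cycle \emph{short} if $\ell_{k}<1/K$, and \emph{long} otherwise. In every cycle the values interpolated by $P$ have norm at most one, so
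\begin{equation}
|v|\leq C\ell_{k}^{-(r+1-\beta)}.\label{eq:vbound}
\end{equation}

\begin{lem}\label{lem:short}
The constant $\Lambda$ can be chosen so that a short cycle is never ended early, satisfies $\rho(\eta)\leq C/\ell_{k}$ throughout, and is followed by a cycle with $\ell_{k+1}\geq\min\{2\ell_{k},\eps\}$.
\end{lem}

\begin{IEEEproof}
View the cycle at scale $\ell_{k}$ from $t_{k}$. Lemma \ref{lem:quiet} gives $\rho(X)\leq R_{1}$ on $[0,1]$. For a pure chain of integrators without noise, the scaled record is a polynomial of degree at most $r$, and $P^{(i)}(1)=X_{i}(1)$. Fact 1 therefore gives $P^{(i)}(1)=X_{i}(1)+O(\omega)$.

By (\ref{eq:vbound}) and Fact 1, during the correction phase $|X|$ is bounded by a constant $C_{1}$ that does not depend on $\Lambda$. The monitored seminorm is then at most $C_{1}+1$. With $\Lambda\triangleq C_{1}+2$, the phase is completed.

The input $\Pi^{(r)}$ steers the pure chain from the estimated state to zero, so $X(2)=O(\omega)$. With zero input, $X$ remains $O(\omega)$ on $[2,4]$, and so does the $\beta$-seminorm of the scaled record there. For small $\omega$, the next observation phase can therefore end before scaled time $4$ only by reaching its time limit $\eps$.
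\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pos}]
During any one phase the input is bounded and the monitored seminorm is at most $\Lambda$. Lemma \ref{lem:quiet}, applied to the elapsed part of the phase, shows that the state cannot escape within it. If infinitely many cycles occurred in a bounded time interval, then $\ell_{k}\to0$, contrary to Lemma \ref{lem:short}. Hence, $\zeta=\infty$.

Fix $t\geq8$, and take $H=[w]_{\alpha,[t-8,t+4]}$. Consider the cycles that start in $[t-8,t]$. Each lasts at most $2$. By Lemma \ref{lem:short}, a run of consecutive short cycles lasts at most $4/K\leq4$. Thus, at least one of these cycles is long.

In a long cycle, Lemma \ref{lem:quiet} and (\ref{eq:vbound}) give a constant $C_{2}\geq1$ such that $\rho(\eta)\leq C_{2}K$ during observation and $|v|\leq(C_{2}K)^{r+1-\beta}$ during correction. Fact 1 at scale $1/(C_{2}K)$ gives $\rho(\eta)\leq CK$ for the first $1/(C_{2}K)$ time units of the correction phase. If the phase lasts longer, Lemma \ref{lem:quiet} with $B=\Lambda$ gives such a bound on all of it.

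The following cycle therefore starts with $\rho(\eta)\leq CK$. At scale $c/K$, with $c$ small, its initial state is small. By Fact 1, its observation phase lasts at least $c/K$. Together with Lemma \ref{lem:short}, induction shows that from the first long cycle onward every cycle considered has $\ell_{k}\geq c/K$ and $\rho(\eta)\leq CK$. In particular,
\begin{equation}
|e_{i}(t)|\leq C\eps K^{i-\beta}.\label{eq:path}
\end{equation}

Finally, $H$ is $\sigma/\eps$ times the $\alpha$-seminorm of a Brownian motion on an interval of length $12$. That seminorm has finite moments of all orders, and its law does not depend on $t$. This bounds $\|e(t)\|_{q}$. For $i=1$, (\ref{eq:path}) gives
\[
|e_{1}(t)|\leq C\eps^{\beta}+C\eps(1+M'+H)^{(1-\beta)/\delta},
\]
which yields (\ref{eq:track}) when $\sigma\leq\eps$.
\end{IEEEproof}

\begin{rem}
The same proof gives $\zeta=\infty$ and (\ref{eq:path}) for any noise whose integral is locally $\alpha$-H\"older, $0<\alpha<1$, provided $1\leq p_{ij}<(i+1-\alpha)/(j-\alpha)$. As $\alpha\to1$, the restriction on $x_{1}$ disappears. For $i=j=r\geq2$, the limit is the noise-free exponent $r/(r-1)$ of \cite{MPD}.
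\end{rem}

The integral regression of \cite{PKD} can be run alongside this controller, with an excitation condition on the desired trajectory alone.

\begin{cor}
In Theorem \ref{thm:pos}, let $r=1$ and $\sigma\leq\eps$. Fix finitely many windows $[s_{i}-\Delta t,s_{i}]\subset[8,\infty)$. Let $\mathcal{Y}_{i}$ and $\mathcal{U}_{i}$ be the integrals of $Y_{1}(x_{d},t)$ and $u$ over them, and suppose that $\sum_{i}\mathcal{Y}_{i}^{T}\mathcal{Y}_{i}$ is positive definite. Then the least-squares solution of
\[
x_{d}(s_{i})-x_{d}(s_{i}-\Delta t)=\mathcal{Y}_{i}\hat\theta+\mathcal{U}_{i}
\]
satisfies $\|\hat\theta-\theta\|_{q}\leq C\eps^{\beta}$, with $C$ independent of $x(0)$, $\eps$, and $\sigma$.
\end{cor}

\begin{IEEEproof}
At $\hat\theta=\theta$, the $i$th residual is the integral of $f_{1}(x,t)-f_{1}(x_{d},t)$ over the window, minus $e(s_{i})-e(s_{i}-\Delta t)$. The integrand has norm at most $C(|e|+|e|^{3})$. Apply (\ref{eq:track}) with the exponents $q$ and $3q$.
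\end{IEEEproof}

\subsection{Supercritical Growth}

Fix any controller. A record $y$ determines the input, and hence a solution $x^{\xi}$ of (\ref{eq:plant}) with lifetime $\zeta^{\xi}$ for \emph{every} initial state $\xi$. For $t<\zeta^{\xi}$, define
\[
A_{t}^{\xi}\triangleq\int_{0}^{t}|x_{1}^{\xi}|^{2}ds,\quad
L_{t}^{\xi}\triangleq\exp\Big(\frac{1}{\sigma^{2}}\int_{0}^{t}(x_{1}^{\xi})^{T}dy-\frac{A_{t}^{\xi}}{2\sigma^{2}}\Big).
\]
Since $x^{\xi}$ is absolutely continuous, the integral in $L^{\xi}$ is defined path by path through integration by parts.

Let $Q$ be the law of the pure noise record $y=\sigma W$, and let $P_{\xi}$ be the closed-loop law when $x(0)=\xi$. Girsanov's theorem \cite[Secs. 3.5 and 5.3]{KS}, applied up to each $\zeta_{k}$, shows that the closed loop has a unique weak solution up to $\zeta$ and that
\begin{equation}
\E_{\xi}[F;\,\tau<\zeta^{\xi}]=\E_{Q}[FL_{\tau}^{\xi};\,\tau<\zeta^{\xi}].\label{eq:girs}
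\end{equation}
Here $\tau$ is any bounded stopping time, and $F\geq0$ depends on the record up to $\tau$.

\begin{thm}\label{thm:neg}
Let $n=1$, $j\leq i\leq r$, $\theta>0$, and $p>(2i+1)/(2j-1)$. Let $f_{i}=\theta|x_{j}|^{p-1}x_{j}$, and let the other drift terms vanish. For every $\sigma>0$ and every controller, even one that knows $\theta$ and $\sigma$, finite escape has positive probability from Lebesgue almost every initial state. Moreover, $\sup_{\xi}P_{\xi}(\zeta<\infty)\geq\frac12$.
\end{thm}

\begin{IEEEproof}
Let $\xi'$ be obtained from $\xi$ by adding $d>0$ to the $j$th coordinate. For any record, put $z=x^{\xi'}-x^{\xi}$ and $\tau=\min\{\zeta^{\xi},\zeta^{\xi'}\}$. Let $\nu=i-j+1$. The coordinates of $z$ after the $i$th vanish, and while $z_{j}\geq0$,
\[
z_{j}^{(\nu)}\geq2^{1-p}\theta z_{j}^{p}.
\]
Thus, $z_{j}$ and its first $\nu$ derivatives stay nonnegative. By Taylor's formula, $z_{j}$ doubles within a time $Cz_{j}^{-1/\gamma}$, where $\gamma\triangleq\nu/(p-1)$. Summing the doubling times gives
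\[
\tau\leq T\triangleq Cd^{-1/\gamma},\qquad z_{j}(t)\leq C(\tau-t)^{-\gamma},
\]
with constants that do not depend on the input.

The hypothesis on $p$ says that $\gamma<j-\frac12$. Choose $\gamma'$ with $\max\{\gamma,j-1\}<\gamma'<j-\frac12$. Then $z_{j}\leq CT^{\gamma'-\gamma}(\tau-t)^{-\gamma'}$. Integrating $j-1$ times gives $0\leq z_{1}\leq CT^{\gamma'-\gamma}(\tau-t)^{j-1-\gamma'}$, and therefore
\[
\frac{1}{2\sigma^{2}}\int_{0}^{\tau}z_{1}^{2}\,dt\leq D\triangleq C\sigma^{-2}T^{2j-1-2\gamma}.
\]

Stop the record at $\min\{\zeta_{k}^{\xi},\zeta_{k}^{\xi'}\}\leq T$. By (\ref{eq:girs}), its laws under $P_{\xi}$ and $P_{\xi'}$ have relative entropy at most $D$. For any event $S$ determined by the stopped record, the Pinsker and Bretagnolle--Huber inequalities \cite[Lemmas 2.5 and 2.6]{Tsy} state that
\[
P_{\xi}(S)+P_{\xi'}(S^{c})\geq\max\big\{1-\sqrt{D/2},\,\tfrac12e^{-D}\big\}.
\]
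Take $S=\{\zeta_{k}^{\xi}\leq\zeta_{k}^{\xi'}\}$ and let $k\to\infty$. The same lower bound then holds for $P_{\xi}(\zeta\leq T)+P_{\xi'}(\zeta\leq T)$.

Consequently, each line parallel to the $j$th axis contains at most one initial state with zero escape probability. Fubini's theorem gives the first claim. The second follows because $D\to0$ as $d\to\infty$.
\end{IEEEproof}

The next result shows why the controller of Section \ref{sec:obj} uses arbitrarily short windows. It applies to controllers built from fixed windows and finite-dimensional filters with locally bounded coefficients.

\begin{prop}\label{prop:fixed}
Consider the scalar plant $\dot x=\theta|x|^{p-1}x+u$ with $\theta>0$ and $p>2$. Suppose that the controller has a finite-dimensional state with $d\chi=a_{t}\,dt+b_{t}\,dy$ and $\chi(0)$ fixed. Suppose that $a_{t}$, $b_{t}$, and $u(t)$ are causal, and are bounded in norm by a fixed finite nondecreasing function of $t+\sup_{s\leq t}(|\chi(s)|+|y(s)|)$. Then $P_{\xi}(\zeta<\infty)\to1$ as $\xi\to\infty$.
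\end{prop}

\begin{IEEEproof}
Let $\tau\leq1$ be the first time at which $t+|\chi-\chi(0)|+|y|$ reaches one, or $\zeta$ if that is earlier. Before $\tau$, the signals $a_{t}$, $b_{t}$, and $u$ have a bound independent of $\xi$. For large $\xi$, it follows that $\dot x\geq\theta x^{p}/2$, so $\tau\leq C\xi^{1-p}$ and $\int_{0}^{\tau}x\,dt\leq C\xi^{2-p}$. By (\ref{eq:sensor}) and Doob's inequality, the supremum of $t+|\chi-\chi(0)|+|y|$ over $t<\tau$ tends to zero in probability. Hence, $\tau=\zeta$ with probability tending to one.
\end{IEEEproof}

\subsection{Cubic Growth}

At the critical exponent for $r=1$, the outcome depends on the coefficient. Note that $\operatorname{div}(\theta|x|^{2}x)=(n+2)\theta|x|^{2}$.

\begin{thm}\label{thm:cubic}
Consider $\dot x=f(x)+u$ in $\R^{n}$ with the sensor (\ref{eq:sensor}).

(a) Suppose that $f$ is continuously differentiable and $\operatorname{div}f(x)\geq\kappa|x|^{2}/(2\sigma^{2})$ for all $x$, where $\kappa>1$. Then, for every controller, $P_{\xi}(\zeta<\infty)=1$ for Lebesgue almost every $\xi$. In particular, this holds for $f=\theta|x|^{2}x$ when $2(n+2)\theta\sigma^{2}>1$.

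(b) Suppose that $f=\theta|x|^{2}x$ and $0<2(n+2)\theta\sigma^{2}<1$. Then there is a controller, depending on $\theta$ and $\sigma$, such that for every $\xi$, $P_{\xi}$-almost surely,
\[
\zeta=\infty\quad\text{and}\quad\int_{0}^{t}|x|^{2}ds=O(\log t)\ \text{ as }t\to\infty.
\]
\end{thm}

\begin{IEEEproof}[Proof of (a)]
For a fixed record, the map $\xi\mapsto x^{\xi}(t)$ is injective on the open set $\{\xi:t<\zeta^{\xi}\}$. Its Jacobian determinant is $J_{t}=\exp\int_{0}^{t}\operatorname{div}f(x^{\xi})\,ds$. Let $g(x)\triangleq\min\{|x|^{-1/2},|x|^{-2n}\}$, which is integrable on $\R^{n}$. A change of variables gives
\[
\int_{\{t<\zeta^{\xi}\}}g(x^{\xi}(t))J_{t}\,d\xi\leq\int_{\R^{n}}g.
\]
Take the expectation under $Q$, apply (\ref{eq:girs}), and integrate in time against $(1+t)^{-5/4}$. It follows that, for almost every $\xi$, $P_{\xi}$-almost surely,
\begin{equation}
\int_{0}^{\zeta}(1+t)^{-5/4}g(x(t))\frac{J_{t}}{L_{t}}\,dt<\infty.\label{eq:finite}
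\end{equation}

Under $P_{\xi}$,
\begin{equation}
\log L_{t}=\frac{A_{t}}{2\sigma^{2}}+\frac{1}{\sigma}\int_{0}^{t}x^{T}dW.\label{eq:logL}
\end{equation}
The stochastic integral is a Brownian motion evaluated at time $A_{t}$, and Brownian motion grows sublinearly. Hence, with $\mu\triangleq(\kappa-1)/(4\sigma^{2})$, there is a random $c>0$ such that $J_{t}/L_{t}\geq ce^{\mu A_{t}}$ for all $t<\zeta$.

Let $S$ be the set of times $t<\zeta$ at which $|x|^{2}\geq e^{\mu A_{t}/n}/(1+t)$. Since $\dot A=|x|^{2}$,
\[
\int_{S}\frac{dt}{1+t}\leq\int_{0}^{\zeta}e^{-\mu A_{t}/n}\dot A_{t}\,dt\leq\frac{n}{\mu}.
\]
At the other times, $g(x)e^{\mu A_{t}}\geq(1+t)^{1/4}$. By (\ref{eq:finite}), the integral of $1/(1+t)$ over those times is also finite. Thus, $\log(1+\zeta)<\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
The controller steers a likelihood-weighted mean of candidate states to zero. This keeps the average likelihood small, which below the threshold forces the energy $A_{t}$ to be small.

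\emph{Step 1: Preliminaries.} Let $\tau_{a}^{\xi}$ be the first time at which $A_{t}^{\xi}=a$. Gronwall's inequality gives
\begin{equation}
|x^{\xi}(t)|\leq\Big(|\xi|+\int_{0}^{t}|u|\Big)e^{\theta A_{t}^{\xi}},\label{eq:gron}
\end{equation}
so a solution with bounded input cannot escape before $\tau_{a}^{\xi}$. Under $Q$, the stopped process $L^{\xi}_{t\wedge\tau_{a}^{\xi}}$ is a martingale with mean one and second moment at most $e^{a/\sigma^{2}}$.

The Jacobian of $f$ is symmetric, with eigenvalues between $\theta|x|^{2}$ and $3\theta|x|^{2}$. Hence, the difference $z=x^{\xi'}-x^{\xi}$ satisfies
\begin{equation}
\tfrac13|\dot z|\leq\tfrac{d}{dt}|z|\leq3\theta\big(|x^{\xi}|^{2}+|x^{\xi'}|^{2}\big)|z|.\label{eq:mono}
\end{equation}

A \emph{candidate} is a pair $(\xi,k)\in\R^{n}\times\{1,2,\dots\}$. Let $\pi$ be the product of the standard Gaussian law for $\xi$ and the probability weights proportional to $k^{-4}$. Define
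\[
Z_{t}\triangleq\int L^{\xi}_{t\wedge\tau_{k}^{\xi}}\,d\pi .
\]
For a bounded causal input and each $k$, the integral over $\xi$ is a $Q$-martingale with mean one. It is continuous by dominated convergence, and its supremum exceeds $k^{2}$ with probability at most $k^{-2}$. The sum over $k$ therefore converges uniformly almost surely. Thus, $Z$ is continuous, and $Z_{0}=1$.

\emph{Step 2: The controller.} Stage $b=1,2,\dots$ runs from $T_{b-1}$ to $T_{b}$, where $T_{0}=0$ and
\[
T_{b}\triangleq\min\big\{b,\ \inf\{t\geq T_{b-1}:Z_{t}=b+1\}\big\}.
\]
The stage uses two constants, $a_{b}\geq1$ and $h_{b}\leq1$, which are chosen in Step 5. In this stage, a candidate is \emph{active} before the time $\varsigma$, where $\varsigma\triangleq\tau^{\xi}_{\min\{k,a_{b}\}}$ if $|\xi|\leq a_{b}$, and $\varsigma\triangleq0$ otherwise. Put
\[
\lambda_{t}\triangleq L_{t}^{\xi}1_{\{t<\varsigma\}},\qquad N_{t}\triangleq\int x^{\xi}(t)\lambda_{t}\,d\pi.
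\]
With $s_{j}\triangleq T_{b-1}+jh_{b}$, apply on $[s_{j},s_{j+1})$ the input
\begin{equation}
u=-m_{j}/h_{b},\qquad m_{j}\triangleq N_{s_{j}}\Big/\int\lambda_{s_{j}}\,d\pi.\label{eq:center}
\end{equation}
If the denominator vanishes, set $m_{j}=0$. In that case $N=0$ for the rest of the stage.

By (\ref{eq:mono}), any two active states are within $D_{b}\triangleq2a_{b}e^{6\theta a_{b}}$ of each other. While the denominator is positive, each active state is therefore within $D_{b}$ of $m_{j}$ at time $s_{j}$.

Suppose inductively that the earlier inputs have a deterministic bound. By (\ref{eq:gron}), there is a deterministic $R_{b}\geq D_{b}+2$, independent of $h_{b}$, such that all active states have norm at most $R_{b}-2$ at $T_{b-1}$. Require $\theta R_{b}^{3}h_{b}<1$. For $t=s_{j}+sh_{b}$ with $s\in[0,1]$,
\begin{equation}
x^{\xi}(t)=x^{\xi}(s_{j})-sm_{j}+\int_{s_{j}}^{t}f(x^{\xi}),\label{eq:step}
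\end{equation}
and $|x^{\xi}(s_{j})-sm_{j}|\leq(1-s)|x^{\xi}(s_{j})|+sD_{b}$. By induction on $j$, as long as the denominator is positive, the active states have norm at most $R_{b}-1$ at the sampling times and at most $R_{b}$ between them. In particular, $|u|\leq R_{b}/h_{b}$ throughout the stage.

\emph{Step 3: An energy bound.} We claim that, however the stage constants are chosen,
\begin{equation}
P_{\xi}(\tau_{a}^{\xi}\leq T_{b})\leq Ce^{-ca}\quad\text{if }a\geq C_{\xi}+C\log b.\label{eq:energy}
\end{equation}
The constants depend only on $n$, $\theta$, and $\sigma$, except that $C_{\xi}\geq1$ is also a locally bounded function of $\xi$.

Suppose that $t\triangleq\tau_{a}^{\xi}\leq T_{b}$. Start from any point within $1/b$ of $x^{\xi}(t)$ and solve the plant equation backward with the same input. By (\ref{eq:mono}), the solution reaches time zero at some $\xi'$, with $|z|\leq1/b$ on $[0,t]$ and $\int_{0}^{t}|\dot z|\leq3/b$.

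Since $t\leq b$, we have $\int_{0}^{t}|z|^{2}\leq1$ and $A_{t}^{\xi'}\leq(\sqrt a+1)^{2}$. By the formula for $J_{t}$, the points $\xi'$ so obtained fill a set of volume at least
\[
cb^{-n}\exp\big(-(n+2)\theta(\sqrt a+1)^{2}\big)
\]
within distance one of $\xi$. For each of them, pathwise integration by parts gives
\begin{align*}
\log\frac{L_{t}^{\xi'}}{L_{t}^{\xi}}&=\frac1\sigma\int_{0}^{t}z^{T}dW-\frac{1}{2\sigma^{2}}\int_{0}^{t}|z|^{2}\\
&\geq-\frac{4}{\sigma b}\sup_{[0,b]}|W|-\frac{1}{2\sigma^{2}}.
\end{align*}

Let $\gamma\triangleq1/(2\sigma^{2})-(n+2)\theta>0$. By the exponential martingale inequality, outside an event of probability at most $Ce^{-ca}$,
\[
\frac1\sigma\int_{0}^{t}(x^{\xi})^{T}dW\geq-\frac{\gamma a}{2},\qquad\sup_{[0,b]}|W|\leq b\sqrt a.
\]
Restrict the integral defining $Z_{t}$ to the points $\xi'$ above and to $k=\lceil(\sqrt a+1)^{2}\rceil+1$. Using (\ref{eq:logL}), and absorbing the terms of order $\sqrt a$ and $\log a$,
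\[
\log(b+1)\geq\log Z_{t}\geq\gamma a/4-n\log b-C_{\xi}.
\]
After enlarging the constants, this is impossible for the values of $a$ in (\ref{eq:energy}). The claim follows.

\emph{Step 4: Centering.} Let $V_{t}\triangleq\int L^{\xi}_{t\wedge\varsigma}\,d\pi$, with $\varsigma$ as in stage $b$. By the stochastic Fubini theorem, $dV=\sigma^{-2}N^{T}dy$, so
\begin{equation}
\E_{Q}|V_{T_{b}}-V_{T_{b-1}}|^{2}=\sigma^{-2}\,\E_{Q}\int_{T_{b-1}}^{T_{b}}|N_{t}|^{2}dt.\label{eq:iso}
\end{equation}
Let $o_{j}$ be the supremum of $|\lambda_{t}-\lambda_{s_{j}}|$ over the part of $[s_{j},s_{j+1}]$ that lies in the stage. Multiplying (\ref{eq:step}) by $\lambda_{t}$ and integrating gives
\[
|N_{t}-(1-s)N_{s_{j}}|\leq d_{j}\triangleq\int\big(2R_{b}o_{j}+\theta R_{b}^{3}h_{b}\sup\lambda\big)\,d\pi.
\]

The process $\lambda$ is a stopped square-integrable martingale with one final jump to zero. By Doob's inequality and the orthogonality of martingale increments, both $\E_{Q}\sum_{j}o_{j}^{2}$ and $\E_{Q}\sup\lambda^{2}$ are at most $Ce^{a_{b}/\sigma^{2}}$. There are at most $b/h_{b}+1$ sampling intervals. Hence, $\E_{Q}\sum_{j}d_{j}^{2}$ and $\E_{Q}|N_{s_{0}}|^{2}$ have bounds that do not depend on $h_{b}$.

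Taking $s=1$ shows that $|N_{s_{j+1}}|\leq d_{j}$. Therefore,
\[
\int_{T_{b-1}}^{T_{b}}|N_{t}|^{2}dt\leq2h_{b}\Big(|N_{s_{0}}|^{2}+2\sum_{j}d_{j}^{2}\Big).
\]
For fixed $a_{b}$, the quantity (\ref{eq:iso}) thus tends to zero with $h_{b}$.

\emph{Step 5: Choice of the constants.} Let $T$ be $T_{b-1}$ or $T_{b}$. For $|\xi|\leq a_{b}$, the integrands of $Z_{T}$ and $V_{T}$ agree unless $k>a_{b}$ and $\tau^{\xi}_{a_{b}}\leq T$. For such $k$, optional stopping and (\ref{eq:girs}) show that each integrand has $Q$-expectation $P_{\xi}(\tau^{\xi}_{a_{b}}\leq T)$ on that event. Hence,
\[
\E_{Q}|Z_{T}-V_{T}|\leq2\pi(|\xi|>a_{b})+2\int P_{\xi}(\tau^{\xi}_{a_{b}}\leq T_{b})\,d\pi.
\]
By (\ref{eq:energy}), the right side tends to zero as $a_{b}\to\infty$, uniformly over the admissible $h_{b}$.

If $T_{b}<b$, then $Z_{T_{b}}-Z_{T_{b-1}}\geq1$. Choose first $a_{b}$ large and then $h_{b}$ small, so that
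\[
Q(T_{b}<b)\leq\E_{Q}|Z_{T_{b}}-Z_{T_{b-1}}|\leq e^{-2b-b/\sigma^{2}}.
\]
Then $T_{b}\to\infty$ and the input is locally bounded for $Q$-almost every record. By (\ref{eq:girs}), its definition on the remaining records is immaterial.

Now fix any $\xi$. By (\ref{eq:girs}) and the Cauchy--Schwarz inequality,
\[
P_{\xi}(T_{b}<b,\ T_{b}<\tau_{b}^{\xi})\leq e^{b/(2\sigma^{2})}Q(T_{b}<b)^{1/2}\leq e^{-b}.
\]
By (\ref{eq:energy}), the probabilities $P_{\xi}(\tau^{\xi}_{C'\log b}\leq T_{b})$ are also summable when $C'$ is large enough. The Borel--Cantelli lemma shows that, almost surely, $T_{b}=b<\tau^{\xi}_{C'\log b}$ for all large $b$. By (\ref{eq:gron}), $\zeta>b$ for these $b$, and $A_{b}\leq C'\log b$.
\end{IEEEproof}

\section{Examples}

The following examples are analytical; no simulation is reported.

The plant simulated in \cite{PKD} has $r=1$, $n=2$, and the drift
\[
f_{1}(x,t)=\begin{bmatrix}\theta_{1}x_{11}^{2}+\theta_{2}\sin x_{12}\\
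\theta_{2}x_{12}\sin t+\theta_{3}x_{11}+\theta_{4}x_{11}x_{12}\end{bmatrix},
\]
where $x_{11}$ and $x_{12}$ are the components of $x_{1}$. Assumption \ref{as:growth} holds with $p_{11}=2$ for every $\theta$. Theorem \ref{thm:pos} therefore gives a global guarantee for this plant, under the controller (\ref{eq:ctrl}), at every noise level.

The sampled noise in \cite{PKD} has standard deviation $0.3$ at a step of $0.0004$ seconds, which corresponds to $\sigma=0.006$ in (\ref{eq:sensor}). At that intensity, the threshold for the planar drift $\theta|x|^{2}x$ is $\theta=1/(8\sigma^{2})\approx3472$.

For $p>3$, consider the drift $\theta_{1}x+\theta_{2}|x|^{p-1}x$, whose divergence is $n\theta_{1}+(n+p-1)\theta_{2}|x|^{p-1}$. For any $\sigma,\theta_{2}>0$, it satisfies Theorem \ref{thm:cubic}(a) once $\theta_{1}$ is large enough. Thus, for every $n$, every $\sigma>0$, and every $p\geq3$, the class of \cite{PKD} contains a plant of growth exponent $p$ that escapes with probability one, under every controller, from almost every initial state.

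Finally, consider a scalar mechanical system $\ddot q=F(q,\dot q)+u$ with a position sensor, so that $r=2$. The critical exponents are $5$ in position and $5/3$ in velocity. A cubic spring with an unknown coefficient of either sign is covered by Theorem \ref{thm:pos}. For quadratic negative damping, $F=\theta|\dot q|\dot q$ with $\theta>0$, Theorem \ref{thm:neg} rules out any global guarantee.

\section{Conclusion}

White sensor noise limits the growth that continuous-time feedback can tolerate, even with full actuation and unlimited gain. For first-order plants with unbounded parameters, global stability can be guaranteed exactly for the growth exponents below three. The limit is reached by letting the data select the integration window, and fixed-window designs with locally bounded coefficients cannot pass the exponent two. The critical exponents for triangular systems and the critical coefficient for the radial cubic plant were also determined.

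Some cases remain open. These include the critical exponents themselves for $r>1$, the equality $2(n+2)\theta\sigma^{2}=1$, and whether the cubic threshold can be reached when $\theta$ is unknown. The controller in Theorem \ref{thm:cubic}(b) establishes that the threshold is sharp and is not meant for implementation. Both positive results assume an unconstrained input and continuous access to the measurement.

\end{document}
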